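# Fair multi-armed bandits under drift without noise: the exact minimax regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair bandit algorithm may favour one arm over another only when the first has the larger current mean. In a slowly varying environment two things obscure this comparison: rewards are noisy, and observations go out of date. We ask what the second obstacle costs on its own. For $k$ arms whose means move by at most $\rho$ per round and are observed exactly, we show that the minimax regret of fair algorithms over a long horizon $T$ is
$$\Big(\frac{\pi^2}{6}+o(1)\Big)\frac{k^2\rho T}{\ln k}\qquad(k\to\infty),$$
as long as this is at most $T/2$. We also determine the regret beyond that point. The upper bound is attained by an algorithm, Fair-Cuts, that is fair with probability one. The constant is unchanged by noise of size $o(k\rho/\ln k)$. For bounded noise of any size, we determine the optimal regret of perfectly fair algorithms up to a constant factor.

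## 1. Introduction

Bandit algorithms are often used to hand out opportunities, and the candidates who compete for them change over time. Joseph et al. (2016) proposed that such an algorithm should never give one candidate a better chance than another who is at least as good. Their algorithm keeps a confidence interval for each arm, and treats alike all arms joined to the top one by a chain of overlapping intervals.

Shaarad and Dukkipati (2020) carried this requirement over to means that move by at most $\rho=T^{-\kappa}$ per round. The confidence radius of their algorithm, Fair-UCBe, is the sum of a noise term and a drift term. The drift term involves a difficulty peculiar to fairness. A fair learner cannot choose which of two inseparable arms to inspect, so the times between samples are random. Their analysis bounds every waiting time by its mean times a factor that is at least logarithmic.

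How much does fairness cost when only the drift term is left? Suppose that a pull reveals the current mean exactly. In a stationary environment, learning then ends once every arm has been seen. Under drift and uniform play, a typical observation is $k$ rounds old and the oldest is about $k\ln k$ rounds old. A chain of $k$ intervals therefore suggests a regret per round between $k^2\rho$ and $k^2\rho\ln k$.

The answer is smaller than both. A chain needs to break in only one place, and random sampling gives it $k$ chances to do so. This moves the logarithm to the denominator.

### Contributions

We determine the minimax regret of this problem with its leading constant. The upper bound holds for arbitrary trajectories of the means. It comes from a memoryless rule that turns breaks in the chain into separate exploration probabilities for the arms. The lower bound holds for all fair algorithms, including those that use one break to concentrate their samples and create more. Once $T$ is polynomially large in $k$, it also covers algorithms that may be unfair with probability $\delta$. To our knowledge, the order $k^2\rho/\ln k$ is new as both an upper and a lower bound.

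## 2. Preliminaries

There are $k$ arms and $T$ rounds. An environment fixes in advance a distribution on $[0,1]$ with mean $\mu_i^t$ for each arm $i$ and round $t$. Rewards are drawn independently. For known $\rho\in(0,1]$ and $\sigma\in[0,1]$, the class $\mathcal E(\rho,\sigma)$ consists of the environments in which

- $|\mu_i^{t+1}-\mu_i^t|\le\rho$ for all $i$ and $t$, and
- every reward lies within $\sigma$ of its mean.

Thus $\sigma=0$ means exact observations, and $\sigma=1$ allows arbitrary noise.

In round $t$ an algorithm computes a distribution $p^t$ from the history and pulls an arm drawn from it. The *age* $A_i^t$ is $t$ minus the last round before $t$ in which arm $i$ was pulled. It is infinite if there is no such round.

**Definition 1** ($\delta$-fairness; Joseph et al., 2016). An algorithm is $\delta$-fair on $\mathcal E(\rho,\sigma)$ if, in each environment of the class, with probability at least $1-\delta$,
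$$p_i^t>p_j^t\ \Longrightarrow\ \mu_i^t>\mu_j^t\qquad\text{for all }i,j,t.$$

The dynamic regret is
$$R(T)=\mathsf E\sum_{t\le T}\sum_i p_i^t\big(\max_j\mu_j^t-\mu_i^t\big).$$
Let $R^*_\delta(T)$ be the infimum, over $\delta$-fair algorithms, of the worst regret in the class.

We write $\mu_{(1)}^t\ge\dots\ge\mu_{(k)}^t$ for the ordered means, and $p_{(m)}^t$ for the probability of the arm of rank $m$. Ties are broken by index. Throughout,
$$\ell=\ln k,\qquad D=\frac{\pi^2k^2\rho}{3\ell},\qquad F(z)=\int_0^1\min\{1,zy\}\,dy .$$
So $F(z)=z/2$ for $z\le1$, and $F(z)=1-1/(2z)$ for $z\ge1$. We will use that $F(\lambda z)\le\lambda F(z)$ for $\lambda\ge1$. The constant in $D$ comes from the decreasing function
$$f(y)=-\ln(1-e^{-y}),\qquad \int_0^\infty f(y)\,dy=\sum_{u\ge1}\frac1{u^2}=\frac{\pi^2}{6}.\tag{1}$$

All asymptotic notation refers to $k\to\infty$ and is uniform in $\rho,\sigma,\delta,T$. Inequalities are asserted for sufficiently large $k$.

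## 3. Fair-Cuts Algorithm

We begin with an informal calculation. Take constant means with spacing $s$, exact observations and uniform play. A given gap escapes all intervals when, for every $u$, the $u$-th arm on each side was pulled within about $us/\rho$ rounds. By (1), the logarithm of this probability is about
$$-2\sum_{u\ge1}f\Big(\frac{us}{k\rho}\Big)\approx-\frac{\pi^2k\rho}{3s}.$$
There are $k$ gaps, so the chain should break once $ks>D$. In the same way, a long stretch of arms with spacing $s$ should keep producing breaks if each is pulled with probability just above $\pi^2\rho/(3s\ell)$. The algorithm lowers the probabilities of the arms below a break to this level.

If $\sigma>k\rho$, first replace $\rho$ by $\sigma/k$. This enlarges the class and multiplies $D+4k\sigma$ by $1+O(1/\ell)$. We may therefore assume $\sigma\le k\rho$ in the algorithm and its analysis. Put
$$\eta=\frac1\ell,\qquad\epsilon=\frac1{\sqrt\ell},\qquad n=\eta k,\qquad C=(1+\epsilon)\Big(\frac{\pi^2\rho}{3\ell}+\frac{4\sigma}{k}\Big).$$

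The interval $I_i^t=[a_i,b_i]$ is centred at the last reward of arm $i$ and has radius $\sigma+\rho A_i^t$. It is $\mathbb R$ until the arm is first pulled. Sort the lower and upper endpoints separately in decreasing order, as $a_{(j)}$ and $b_{(j)}$.

**Definition 2** (Cut). An integer $c\in[k-1]$ is a *cut* if $a_{(c)}>b_{(c+1)}$. In that case $c$ intervals lie entirely above the other $k-c$, and the latter arms are *below* the cut. The *strength* of the cut is
$$\gamma_c=\max_{j\le c}\frac{a_{(j)}-b_{(c+1)}}{c+1-j+n}.$$

The strength is a lower estimate of the spacing of the means above the cut. The term $n$ discounts short stretches.

> **Algorithm 1: Fair-Cuts.** Given $k,\rho,\sigma$, in each round:
>
> 1. Form the intervals and find the cuts.
> 2. Let $\hat g_i$ be the largest strength of a cut that arm $i$ is below, or $0$ if there is none.
> 3. Set $p_i=\min\{\Lambda,\,C/\hat g_i\}$, where $C/0=\infty$ and $\Lambda$ is chosen so that $\sum_ip_i=1$.
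> 4. Pull an arm drawn from $p$ and record its reward.

The arms with $\hat g_i=0$ form the active set of Joseph et al. This set is nonempty, so $\Lambda$ exists and is unique. Also $\Lambda\ge1/k$.

**Theorem 3.1.** Fair-Cuts is $0$-fair on $\mathcal E(\rho,\sigma)$.

**Theorem 3.2.** For every environment in $\mathcal E(\rho,\sigma)$ and every $T$, Fair-Cuts satisfies
$$R(T)\le\big(1+O(\ell^{-1/2})\big)\,F(D+4k\sigma)\,T+k(\ell+2).$$

**Theorem 3.3.**

(i) If $T\ge\max\{k\ell,\ \delta k^{12}\}$, then $R^*_\delta(T)\ge(1-\delta-o(1))\,F(D)\,T$, even for $\sigma=0$.

(ii) For every $T$, $R_0^*(T)\ge(1-1/k)^2F(2k\sigma)\,T$.

**Remark.** Suppose that $\sigma=o(k\rho/\ell)$, $\delta=o(1)$, $T\ge\delta k^{12}$ and $k\ell=o(F(D)T)$. Then the bounds match:
$$R^*_\delta(T)=(1+o(1))\cdot\begin{cases}\dfrac{\pi^2}{6}\,\dfrac{k^2\rho T}{\ln k},&D\le1,\\[3mm]\Big(1-\dfrac{3\ln k}{2\pi^2k^2\rho}\Big)T,&D\ge1.\end{cases}$$
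For arbitrary $\sigma$, they show that $R_0^*(T)$ has order $T\min\{1,\ k\sigma+k^2\rho/\ln k\}$ whenever this quantity is at least $k\ell$.

## 4. Discussion

Without fairness, one can pull the arm with the highest upper endpoint. After the first $k$ rounds, a pull of arm $i$ then loses at most $2\sigma+2\rho A_i^t$. The ages of one arm at its successive pulls sum to at most $T$, so the regret is at most $k+2(\sigma+k\rho)T$. With exact observations, $D\le1$ and $\rho T\ge1$, perfect fairness therefore multiplies the optimal regret by at least a constant times $k/\ln k$.

The guarantee for Fair-UCBe is no smaller than order $k^{3/2}\rho^{1/4}T$, and it allows arbitrary noise. Theorem 3.2 improves on it for exact or nearly exact observations. It gives nothing for noise of constant size, where Theorem 3.3(ii) shows that perfect fairness forces linear regret.

### 4.1. On Exploration

Fair-UCBe gives all inactive arms one fixed probability. Fair-Cuts adapts the probability to the spacing of the means. Consider exact observations and means with constant spacing $s\ge2kC$. By Lemmas 5.1 and 5.2 below, an arm of rank much larger than $n$ is typically given probability $(1+o(1))\pi^2\rho/(3s\ln k)$. At that rate its interval contains about $(6/\pi^2)\ln k$ other means on average. The learner thus stays perfectly fair while being unable to compare a typical arm with its neighbours.

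### 4.2. On Sublinearity

Let $\sigma=0$ and $k\ln k=o(T)$. Perfectly fair learning with regret $o(T)$ is possible if and only if $D\to0$. For $\rho=T^{-\kappa}$, this condition reads $k^2/\ln k=o(T^\kappa)$.

## 5. Proofs for Theorems 3.1–3.3

The lemmas of this section are proved in the Appendix.

### 5.1. Proof of Theorem 3.1

The bounds on noise and drift give $\mu_i^t\in I_i^t$ always. If $p_i>p_j$, then $\hat g_i<\hat g_j$. So there is a cut that $j$ is below and $i$ is not. Hence $I_i^t$ lies entirely above $I_j^t$, and $\mu_i^t>\mu_j^t$. ∎

### 5.2. Proof of Theorem 3.2

Let $T_0$ be the first round by the end of which all arms have been pulled, or $T$ if there is none. There is no cut in rounds $1,\dots,T_0$, so play is uniform and $\mathsf ET_0\le k(\ell+1)$.

#### 5.2.1. Sampling rates

Define the deterministic quantities
$$g_m^t=\max_{1\le u\le v\le m}\frac{\mu^t_{(u)}-\mu^t_{(v)}}{v-u+n}.$$
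They are nondecreasing in $m$, with $g_1^t=0$ and $g_m^t\le1$. Order statistics move by at most $\rho$ per round, so
$$|g_m^s-g_m^t|\le2\rho|s-t|/n.\tag{2}$$

Call rank $m$ *deep* at time $t$ if $g_m^t\ge kC$. For the next three lemmas, fix such a pair $(m,t)$ and put
$$g=g_m^t,\qquad h=\lceil\eta g/\rho\rceil,\qquad S=[t,t+h)\cap[T].$$
Since $3\rho/\ell\le C\le5\rho$, we have
$$h\ge3k/\ell^2,\qquad\rho h\le2\eta g,\qquad4\sigma\le g/(1+\epsilon).\tag{3}$$

The first lemma bounds all probabilities from below, whatever the history.

**Lemma 5.1.** For every arm $j$ and round $s$,
$$p_j^s\ge\frac{C}{g+\big((\mu_{(m)}^t-\mu_j^t)_++4\rho|s-t|\big)/n}.$$

These probabilities suffice to produce a cut of almost full strength.

**Lemma 5.2.** With probability at least $1-k^{-10}$, we have $p_{(m)}^s\le C/((1-\eta)g)$ for all $s\in S$ with $s>T_0$.

The third lemma limits the damage when this event fails, however long $S$ is.

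**Lemma 5.3.** $\mathsf E\big(\sum_{s\in S}p_{(m)}^s\big)^2\le9k^2$.

Define
$$Y_m^s=\big(p_{(m)}^sg_m^s-(1+3\eta)C\big)_+$$
if $s>T_0$ and $m$ is deep at $s$, and $Y_m^s=0$ otherwise. By (2) and (3), $g_m^s\le(1+\eta)g$ on $S$. So $Y_m^s$ vanishes on $S$ under the event of Lemma 5.2. Cauchy–Schwarz and Lemma 5.3 give
$$\mathsf E\sum_{s\in S}Y_m^s\le2g\cdot3k\cdot k^{-5}\le6k^{-4}\min\{1,\ell\rho h\}.$$

Cover the rounds at which $m$ is deep by disjoint sets $S$, each starting at the first such round not yet covered. All but the last have their full length $h$. Therefore
$$\mathsf E\sum_{s\le T}Y_m^s\le6k^{-4}(\ell\rho T+1).\tag{4}$$

#### 5.2.2. Regret in one round

Fix a round after $T_0$ and omit it from the notation. Let $m_0\ge1$ be the largest rank that is not deep. Put $\Delta_m=\mu_{(1)}-\mu_{(m)}$ and $\psi(m)=\min\{1,kC(m+n)\}$.

The definition of $g_m$ gives $\Delta_m\le\psi(m)$ for $m\le m_0$. For $m>m_0$ it gives
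$$\Delta_m\le\psi(m_0)+\xi_m,\qquad\xi_m=\min\{1-\psi(m_0),\ g_m(m-m_0+n)\}.$$

By fairness, $p_{(m)}$ is nonincreasing in $m$. Chebyshev's sum inequality yields
$$\sum_mp_{(m)}\psi(\min\{m,m_0\})\le\frac1k\sum_m\psi(\min\{m,m_0\}).$$
For $m>m_0$ we have $C/g_m\le1/k$ and $\xi_m/g_m\le2k$, so
$$p_{(m)}\xi_m\le\frac{1+3\eta}{k}\min\{1-\psi(m_0),\ kC(m-m_0+n)\}+2kY_m.$$
Adding these bounds,
$$\sum_mp_{(m)}\Delta_m\le\frac{1+3\eta}{k}\sum_m\min\{1,kC(m+2n)\}+2k\sum_mY_m.$$

Let $z=D+4k\sigma$, so that $k^2C=(1+\epsilon)z$. The first term on the right is at most
$$(1+3\eta)(1+\epsilon)\int_0^{1+3\eta}\min\{1,zy\}\,dy\le(1+O(\epsilon))F(z).$$
By (4), the second term contributes at most $12k^{-2}(\ell\rho T+1)$ in expectation over all rounds. Since $F(z)\ge\rho/2$, this is at most $\epsilon F(z)T+1$. Adding $\mathsf ET_0$ proves the theorem. ∎

### 5.3. Proof of Theorem 3.3

#### 5.3.1. The base environment

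All rewards in part (i) are deterministic. Fix $\alpha\in(0,1/10)$ and take $k$ large in terms of $\alpha$. Put
$$\rho'=(1-\alpha)\rho,\qquad\tau=\Big\lfloor(1-\alpha)\frac{\pi^2k}{3\ell}\Big\rfloor,\qquad k_0=\lceil\alpha k\rceil,$$
$$d_i=\min\big\{1,\ \rho'\tau\,(\min\{i,k-k_0\}-k_0)_+\big\}.$$

Divide $[T]$ into blocks with lengths in $[k^3,2k^3]$, or use one block if $T<k^3$. Call the first round of each block other than the first a *boundary*. Let $\operatorname{dist}(t)$ be the distance from $t$ to the nearest boundary, or $\infty$ if there is none. The base means are
$$\mu_i^t=1-\lambda(t)d_i,\qquad\lambda(t)=\min\big\{1,\ (\operatorname{dist}(t)/k^2-1)_+\big\}.$$

They move by at most $\rho\tau/k<\alpha\rho$ per round, and satisfy $|\mu_i^t-\mu_j^t|\le\rho'\tau|i-j|$. The arms $i\le k_0$ are always tied, and so are the arms $i\ge k-k_0$. Within $k^2$ rounds of a boundary, all arms are tied.

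Call round $t$ *cautious* if, for the base means and all $i,j$,
$$p_i^t>p_j^t\ \Longrightarrow\ \rho'(A_i^t+A_j^t)<\mu_i^t-\mu_j^t.\tag{5}$$

**Lemma 5.4.** Fix any algorithm, any block and any history before that block. Suppose that the block follows the base environment. The probability that all its rounds are cautious, and that $p^t$ is non-uniform in more than a fraction $\alpha$ of them, is at most $1/k$.

#### 5.3.2. Fairness forces caution

A *bump* in a block is specified by a round $t$ of the block, arms $i,j$ with $\Delta=\mu_i^t-\mu_j^t>0$, and an integer $u\in[k^2]$. Put $y_i=\min\{\rho'u,\Delta\}$ and $y_j=\Delta-y_i$. The bump replaces the two trajectories by
$$\mu_i^s-(y_i-\rho'|s-t|)_+\qquad\text{and}\qquad\mu_j^s+(y_j-\rho'|s-t|)_+ .$$

These are tied at time $t$ and move by less than $\rho$ per round. They stay in $[0,1]$, because a lowered value is at least $\mu_j^t$ and a raised value is at most $\mu_i^t$. The bump affects only its own block, because $\Delta<\rho'k^2$ and $\operatorname{dist}(t)>k^2$. Each block has at most $k^7$ bumps.

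Draw an environment as follows. Independently in each block, keep the base with probability $1-1/k$, and otherwise apply a uniformly chosen bump. Each possibility has probability at least $k^{-8}$.

Fix a $\delta$-fair algorithm. Condition on the environment and history before a block $B$. Let $q_B$ be the conditional probability that $B$ has an incautious round if it follows the base.

Consider a history under the base that ends just before the first incautious round $t$ of $B$, and let $(i,j)$ violate (5). If $\mu_i^t\le\mu_j^t$, the round is already unfair. Otherwise take the bump $(t,i,j,\min\{A_i^t,k^2\})$. It has $y_i\le\rho'A_i^t$ and $y_j\le\rho'A_j^t$, so it changes no reward observed so far. Under this bump the history has the same probability, and round $t$ is unfair.

These histories are disjoint events. Hence the conditional probability of an unfair round in $B$ is at least $k^{-8}q_B$. Let $V_B$ be the event that no round before $B$ is unfair. Summing over the block of the first unfair round gives
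$$\sum_B\mathsf E[\mathbf 1_{V_B}q_B]\le\delta k^8,\qquad\text{while}\qquad\mathsf P(V_B)\ge1-\delta.\tag{6}$$

#### 5.3.3. Regret

We have $\rho'\tau k\ge(1-3\alpha)D$. A uniform round in the base with $\lambda(t)=1$ therefore costs
$$\frac1k\sum_id_i\ge\int_0^{1-3\alpha}\min\{1,\rho'\tau ky\}\,dy\ge(1-3\alpha)^3F(D).$$

Only a fraction $O(1/k)$ of a block has $\lambda(t)<1$. By Lemma 5.4, with conditional probability at least $1-q_B-2/k$, block $B$ follows the base and contains at least $(1-2\alpha)|B|$ rounds of this cost. By (6), the regret averaged over the environment is at least
$$(1-3\alpha)^4F(D)\big((1-\delta-2/k)T-2\delta k^{11}\big).$$
Now $\delta k^{11}\le T/k$, and $\alpha$ is arbitrary. This proves (i).

For (ii), take the constant deterministic rewards $\mu_i=1-\min\{1,2\sigma(i-1)\}$. Giving both arms $i$ and $i+1$ the uniform distribution on $\{\mu_i,\mu_{i+1}\}$ produces an environment of the class in which they are tied. Every history of positive probability in the first environment has positive probability in the second. So a $0$-fair algorithm has $p_i^t=p_{i+1}^t$ after each such history. As this holds for all $i$, play is uniform, and each round costs at least $(1-1/k)^2F(2k\sigma)$. ∎

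## 6. Related work

The fairness condition, the chaining of intervals and the use of possible ties in lower bounds are due to Joseph et al. (2016). For stationary noisy rewards they obtained regret $\tilde O(\sqrt{k^3T})$, and showed that order $k^3$ rounds are needed before regret becomes nontrivial. The closest work to ours is that of Shaarad and Dukkipati (2020), who introduced the fair problem under drift. Our intervals are a one-sample version of their drift-corrected intervals.

Without fairness, Wei and Srivastava (2018) and Krishnamurthy and Gopalan (2021) studied the same drift constraint. The latter proved that two noisy arms have minimax regret $\tilde\Theta(\rho^{1/3}T)$, using tent-shaped perturbations like our bumps for the lower bound. Slivkins and Upfal (2008) considered exact observations of means that follow Brownian motions. Sahu and Wells (2026) determined, up to logarithms, the regret needed to keep narrow intervals for all current treatment effects. Their learner may schedule its samples freely. Ours must randomize, but needs only occasional breaks in the chain.

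Regions that grow with the time since the last query are standard in the study of moving data (Kahan, 1991; Evans and Kirkpatrick, 2022). There too the queries are chosen freely. The product $\prod_u(1-e^{-u\theta})$ and the integral (1) are classical in the theory of partitions. Products of this kind give the sharp thresholds of bootstrap percolation (Holroyd, 2003; Holroyd, Liggett and Romik, 2004), and we borrow from that work the idea of balancing a rare local event against its number of possible locations.

## 7. Conclusion

With exact observations, a fair learner in a slowly varying environment loses $(1+o(1))F(D)$ per round in the worst case. For $D\le1$ this is $(\pi^2/6+o(1))k^2\rho/\ln k$, and it can be attained with no risk of unfairness. The results are asymptotic in $k$, and we have not optimized the error terms or the exponent in $T\ge\delta k^{12}$. The leading constant remains open when $\sigma$ is comparable to $k\rho/\ln k$.

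## Appendix A. Proofs of Lemmas 5.1–5.4

Lemma 5.4 needs a product bound under adaptive sampling. It is a discrete counterpart of the classical fact that counting processes without common jumps become independent Poisson processes in their own clocks. The *hazard* of arm $j$ over a set of rounds is the sum of $-\ln(1-p_j^s)$ over that set.

**Lemma A.1.** Fix finitely many triples $(j_q,S_q,H_q)$, each consisting of an arm, an interval of rounds and a positive number. Suppose that intervals belonging to the same arm are disjoint. Given any history preceding all the intervals,
$$\mathsf P\big(\text{for every }q,\ j_q\text{ is pulled in }S_q\text{ and has hazard at most }H_q\text{ there}\big)\le\prod_q(1-e^{-H_q}).$$

*Proof.* Give triple $q$ a budget $B_q$, initially $H_q$, and the value $V_q=1-e^{-B_q}$. In each round $s\in S_q$, until the value is frozen, put $z=-\ln(1-p_{j_q}^s)$ and update as follows.

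- If $z>B_q$, freeze $V_q$ at $0$.
- Otherwise, if $j_q$ is pulled, freeze $V_q$ at $1$.
- Otherwise, subtract $z$ from $B_q$ and recompute $V_q$.

Each $V_q$ is a supermartingale, since $1-e^{-z}+e^{-z}(1-e^{-(B_q-z)})=1-e^{-B_q}$. Its next value has the form $x_q+y_q\mathbf 1\{j_q\text{ is pulled}\}$ with predictable $x_q,y_q\ge0$. The triples with $y_q>0$ have distinct arms, and only one arm is pulled. Expanding the product shows that its conditional mean is at most $\prod_q(x_q+y_qp_{j_q}^s)$. Thus $\prod_qV_q$ is a nonnegative supermartingale. It ends at $1$ on the stated event. ∎

### A.1. Proof of Lemma 5.1

Let $m'$ be the rank of $j$ at time $s$. We have $a_{(u)}\le\mu_{(u)}^s\le b_{(u)}$ for all $u$. If $j$ is below a cut $c$, then $c+1\le m'$ and $\gamma_c\le g_{c+1}^s$. Hence $p_j^s\ge\min\{1/k,\ C/g_{m'}^s\}$.

Splitting a range of ranks at $m$ gives
$$g_{m'}^s\le g_m^s+(\mu_{(m)}^s-\mu_j^s)_+/n.$$
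Replacing $s$ by $t$ on the right costs at most $4\rho|s-t|/n$. Finally, the claimed bound is at most $C/g\le1/k$. ∎

### A.2. Proof of Lemma 5.2

**A sparse region.** Let $u<v\le m$ attain the maximum that defines $g$. Put
$$x_0=\mu_{(v)}^t,\qquad W=\mu_{(u)}^t-x_0=g(v-u+n),\qquad w=\eta ng\le\eta W.$$
At most $w/g$ arms have $\mu_j^t\in(x_0,x_0+w)$. To see this, let $v'\in(u,v]$ be the first rank with mean less than $x_0+w$. Subtracting $\mu_{(u)}^t-\mu_{(v')}^t\le g(v'-u+n)$ from the formula for $W$ gives $g(v-v')\le\mu^t_{(v')}-x_0<w$.

**Nested envelopes.** Put $L=\lceil\ell^4\rceil$, $\beta=\rho h+2\sigma$ and $\beta'=2\rho hL+\beta$. By (3), $\beta\le g$ and $\beta'\le5\ell^3g$, whereas $w=gk/\ell^2$.

Extend the means to rounds $s\le0$ by $\mu_j^s=\mu_j^1$. For integers $y\ge0$ define
$$K_j(y)=\big[\mu_j^{t-y}-\rho y-\beta,\ \ \mu_j^{t-y}+\rho y+\beta\big].$$
By the drift bound, these intervals increase with $y$. Each contains $\mu_j^t$ and lies within $2\rho y+\beta$ of it. Moreover, for $s\in S$,
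$$\text{arm }j\text{ was pulled in }[t-y,s)\ \Longrightarrow\ I_j^s\subseteq K_j(y).\tag{7}$$
Indeed, if its last pull was at $s'$, then $I_j^s$ lies within $2\sigma+\rho(s-s')$ of $\mu_j^{s'}$, which is within $\rho(s'-t+y)$ of $\mu_j^{t-y}$. If $t-y\le0$ and $s>T_0$, the hypothesis of (7) holds automatically.

**Low arms.** Suppose that $\mu_j^t=x_0-d$ with $d>w$, and put $y=\lfloor d/(4\rho)\rfloor\ge d/(5\rho)$. Then $K_j(y)$ lies below $x_0$. In the rounds of $[t-y,t)$, Lemma 5.1 gives
$$p_j^s\ge\frac{C}{g+2d/n}\ge\frac{C\eta n}{3d}.$$
So, except with probability $\exp(-C\eta n/(15\rho))\le\exp(-k/(5\ell^3))$, we have $I_j^s\subseteq K_j(y)$ for all $s\in S$ with $s>T_0$.

**Independent samples.** Let $J$ be the set of remaining arms, those with $\mu_j^t\ge x_0-w$. In the rounds of $[t-Lh,t)$, Lemma 5.1 gives each of them probability at least
$$r=\frac{C}{(1+2\eta)g}.$$
We may therefore generate the pulls from i.i.d. variables $U_s$, each equal to any given $j\in J$ with probability $r$ and blank otherwise. The algorithm pulls $U_s$ if it is not blank, and otherwise draws from the residual distribution. For $s\le0$ the variables $U_s$ are dummies.

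For $l\in[L]$, let slot $l$ be $[t-lh,\,t-(l-1)h)$. Draw an independent Poisson variable $N_l$ of mean $(1-\eta)h$. *Mark* $(j,l)$ if $j$ appears among the first $N_l$ variables of the slot, extended by independent copies if necessary. By Poisson splitting, the marks are independent. Each has probability $1-e^{-\theta}$, where
$$\theta=(1-\eta)hr\ge2/\ell^2.$$

Except with probability $Le^{-\eta^2h/2}+ke^{-L\theta}$, all $N_l\le h$ and every arm of $J$ has a mark. On that event, a mark $(j,l)$ implies $I_j^s\subseteq K_j(lh)$ for all $s\in S$ with $s>T_0$.

**Many levels can be uncovered.** Let $Q=(x_0+\beta',\,x_0+w-\beta')$. At most $w/g$ arms have $K_j(Lh)\cap Q\neq\emptyset$, and they all belong to $J$. Obtain $Q'$ by deleting their sets $K_j(h)$ from $Q$. This removes measure at most
$$\frac wg(4\rho h+4\sigma)\le w\Big(8\eta+\frac{4\sigma}{kC}\Big).\tag{8}$$

For $x\in Q'\cap K_j(Lh)$, let $l_j(x)\in[L-1]$ be the largest $l$ with $x\notin K_j(lh)$. Let $E_x$ be the event that every arm $j$ with $x\in K_j(Lh)$ has a mark in slots $1,\dots,l_j(x)$. Then
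$$\mathsf P(E_x)=e^{-\Phi(x)},\qquad\Phi(x)=\sum_{j:\ x\in K_j(Lh)}f\big(l_j(x)\theta\big).$$

The envelopes are nested, so $K_j((l+1)h)\setminus K_j(lh)$ has measure exactly $2\rho h$, whatever the trajectory of arm $j$. By (1),
$$\int_{Q'}\Phi\le\frac wg\cdot2\rho h\sum_{l\ge1}f(l\theta)\le\frac wg\cdot\frac{\pi^2\rho h}{3\theta}=w\,\frac{1+2\eta}{1-\eta}\cdot\frac{\pi^2\rho}{3C}.\tag{9}$$

The definition of $C$ says that $\frac{4\sigma}{kC}+\frac{\pi^2\rho}{3\ell C}=\frac1{1+\epsilon}$. By (8), (9) and Markov's inequality, the set of $x\in Q'$ with $\Phi(x)\le(1-\epsilon/2)\ell$ has measure at least
$$w\Big(1-\frac1{(1+\epsilon)(1-\epsilon/2)}-O(\eta)\Big)\ge\frac{\epsilon w}3.$$

This set contains at least $\epsilon w/(12\beta')\ge k/\ell^6$ points at mutual distances greater than $2\beta'$. Each $K_j(Lh)$ contains at most one of them, so their events $E_x$ are independent. Each event has probability at least $k^{-1+\epsilon/2}$. The probability that none occurs is at most $\exp(-e^{\sqrt\ell/2}/\ell^6)$.

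**The cut.** All the exceptional probabilities above sum to less than $k^{-10}$. Outside the exceptional events, choose $x$ for which $E_x$ holds, and let $s\in S$ with $s>T_0$.

Every $I_j^s$ lies in an interval that contains $\mu_j^t$ and misses $x$. So $c=\#\{j:\mu_j^t>x\}$ is a cut at time $s$, and $u\le c<v\le m$. The $u$ best arms at time $t$ belong to $J$, which gives $a_{(u)}\ge\mu_{(u)}^t-\beta'$. Also $b_{(c+1)}<x<x_0+w-\beta'$. Hence
$$\gamma_c\ge\frac{W-w}{v-u+n}\ge(1-\eta)g.$$
The arm of rank $m$ at time $s$ is below this cut, which proves the lemma. ∎

### A.3. Proof of Lemma 5.3

Keep the notation of A.2. Since $W\ge g(v-u)$, some $c<m$ has $\mu_{(c)}^t-\mu_{(c+1)}^t\ge g$. By (3), the interval
$$\Gamma=\big(\mu_{(c+1)}^t+\beta,\ \mu_{(c)}^t-\beta\big)$$
has length at least $\epsilon g/2$. It is disjoint from every $K_j(0)$, and $\mu_j^s\in K_j(0)$ for $s\in S$. We distinguish two kinds of rounds $s\in S$.

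If no $I_j^s$ meets $\Gamma$, then $c$ is a cut of strength at least $\epsilon g/(2(n+1))$. Such rounds contribute at most
$$h\cdot\frac{2C(n+1)}{\epsilon g}\le20\epsilon(n+1)\le k$$
to the sum.

If some $I_j^s$ meets $\Gamma$, then by (7) arm $j$ was not pulled in $[t,s)$. Its interval contains a point above $\mu_{(m)}^s$. So whenever $j$ is below a cut, the arm of rank $m$ is below it too, and $p_{(m)}^s\le p_j^s$.

Let $z_s$ be the total probability in round $s$ of the arms not pulled in $[t,s)$, and let $Z=\sum_{s\in S}z_s$. We have shown that $\sum_{s\in S}p_{(m)}^s\le k+Z$. At most $k$ rounds of $S$ pull an arm for the first time since $t$. Thus the conditional mean of $\sum_{s'\ge s}z_{s'}$, given the history before $s$, is at most $k$. It follows that
$$\mathsf EZ^2\le2\,\mathsf E\sum_sz_s\sum_{s'\ge s}z_{s'}\le2k^2,$$
and so $\mathsf E(k+Z)^2\le9k^2$. ∎

### A.4. Proof of Lemma 5.4

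Put $\theta=\tau/k$, so that $\theta\ell\to(1-\alpha)\pi^2/3$. For a small constant $\zeta>0$, let $M=\lceil\ell/\zeta\rceil$ and $u_0=2\zeta\ell/\alpha$. Choose $\zeta=\zeta(\alpha)$ so that $2\zeta^2\le\alpha$ and, for large $k$,
$$2\sum_{u=1}^{M-1}f\big((u+u_0)\theta\big)\ge\frac2\theta\int_{(1+u_0)\theta}^{(M+u_0)\theta}f\ \ge(1+\alpha)\ell.\tag{10}$$
This is possible by (1): the lower limit is $O(\zeta/\alpha)$, the upper limit is at least $1/\zeta$, and $1/(1-\alpha)>1+\alpha$. Implied constants below may depend on $\alpha$.

Divide the block into slots of $\tau$ rounds, the last possibly shorter. For the first block, also place empty slots before round $1$. A slot is *open* if it contains a non-uniform round. A *window* is a run of $M$ consecutive slots. The block has at least $k\ell\ge M\tau$ rounds. So if every window has at most $\zeta\ell$ open slots, the fraction of non-uniform rounds is at most $2\zeta^2\le\alpha$.

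Suppose instead that all rounds are cautious and that $\mathcal W$ is the first window with more than $\zeta\ell$ open slots. We bound the probability of this event for a fixed $\mathcal W$.

Both $\mathcal W$ and all earlier windows have at most $\zeta\ell+1$ open slots. In any block but the first, the initial $k^2$ rounds are tied and hence uniform. So we need only consider windows $\mathcal W$ whose preceding $M$ slots are in the block or are empty.

In a cautious round, $p_1^t\ge\dots\ge p_k^t$ and tied arms have equal probabilities. In particular, every $p_i^t\le1/(\alpha k)$. Each open slot $v$ of $\mathcal W$ has a *site* $c_v\in[k_0,k-k_0)$ such that $p^t_{c_v}>p^t_{c_v+1}$ in one of its rounds. Applying (5) to the pairs $(c_v+1-u,\,c_v+1)$ and $(c_v,\,c_v+u)$ shows that, for $1\le u<M$,
$$\text{arms }c_v+1-u\text{ and }c_v+u\text{ are both pulled in slots }v-u,\dots,v.\tag{11}$$

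The hazard of any arm over these slots is at most
$$(u+1)\theta+(\zeta\ell+1)\theta/\alpha+O(1/k)\le(u+u_0)\theta.\tag{12}$$
Its hazard over two consecutive slots is also at most $3\theta/\alpha$.

Let $N=\lceil6/\alpha\rceil$. There are two cases.

*Some $N$ sites are pairwise at least $2M$ apart.* Their conditions (11) involve disjoint sets of arms. There are at most $(kM)^N$ choices of sites and slots. By Lemma A.1, (10) and (12), this case has probability at most
$$\big(kM\cdot k^{-1-\alpha}\big)^N\le k^{-5}.$$

*No $N$ sites are so separated.* Then all sites lie in fewer than $N$ intervals, each consisting of the integers at distance less than $2M$ from some site. One of these intervals contains the sites of $N'=\lceil\zeta\ell/(2N)\rceil$ open slots of equal parity. For these slots the pairs $\{v-1,v\}$ are disjoint. Apply Lemma A.1 to (11) with $u=1$ and hazard bound $3\theta/\alpha$. Summing over the interval, the slots and the sites bounds the probability of this case by
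$$k\,2^M\Big(4M\cdot\frac{9\theta^2}{\alpha^2}\Big)^{N'}=k^{O(1)}\big(O(1/\ell)\big)^{N'}\le k^{-5}.$$
The last step uses that $N'$ is at least a constant times $\ell$.

There are at most $2k^3$ windows, so the total probability is at most $4k^{-2}\le1/k$. ∎

## References

Evans, W. and D. Kirkpatrick (2022). Frequency-competitive query strategies to maintain low congestion potential among moving entities. arXiv:2205.09243.

Holroyd, A. E. (2003). Sharp metastability threshold for two-dimensional bootstrap percolation. *Probability Theory and Related Fields* 125.

Holroyd, A. E., T. M. Liggett, and D. Romik (2004). Integrals, partitions, and cellular automata. *Transactions of the AMS* 356. arXiv:math/0302216.

Joseph, M., M. Kearns, J. Morgenstern, and A. Roth (2016). Fairness in learning: Classic and contextual bandits. *NIPS*. arXiv:1605.07139.

Kahan, S. (1991). A model for data in motion. *STOC*.

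Krishnamurthy, R. and A. Gopalan (2021). On slowly-varying non-stationary bandits. arXiv:2110.12916.

Sahu, S. and M. T. Wells (2026). The price of current-effect inference in nonstationary multi-armed bandits. arXiv:2610.29982.

Shaarad, A. R. and A. Dukkipati (2020). A regret bound for non-stationary multi-armed bandits with fairness constraints. arXiv:2012.13380.

Slivkins, A. and E. Upfal (2008). Adapting to a changing environment: the Brownian restless bandits. *COLT*.

Wei, L. and V. Srivastava (2018). On abruptly-changing and slowly-varying multiarmed bandit problems. arXiv:1802.08380.
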